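\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathsf W}
\newcommand{\Ltwo}{\mathbb L_2}

\title{A Short Convergence Proof for Kinetic Langevin Splitting Schemes in Constrained Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution confined to a convex body can be sampled by penalizing the constraint and discretizing the kinetic Langevin dynamics. Chada and Yu proved non-asymptotic Wasserstein bounds for this method with the BAOAB and ABOBA splittings, using full or stochastic gradients. We give one short, self-contained proof for all four algorithms. Once the velocity is eliminated, each algorithm obeys the same two-step recursion as an exactly stationary process, up to a time average of the gradient. This recursion is a gradient descent step followed by two convex combinations, so the triangle inequality controls the error. No weighted norm, matrix inequality, numerical invariant measure or Lyapunov argument is needed, and the constants improve. We also give a short proof that the penalization error is linear in the penalty parameter in $\W_2$. This lowers the $\W_2$ iteration complexity from $\widetilde{\mathcal O}(\varepsilon^{-(7p+2)/(p+2)})$ to $\widetilde{\mathcal O}(\varepsilon^{-4})$ in dimension $p>2$.
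\\\\
\textbf{Keywords}: Constrained sampling, Splitting schemes, Heavy-ball recursion, Wasserstein bounds
\end{abstract}

\tableofcontents

\section{Introduction}

Many problems in Bayesian statistics and molecular simulation call for samples from a distribution confined to a convex body $\K\subset\R^p$,
\[
\nu(dx)\propto e^{-f(x)}\mathbf 1_{\K}(x)\,dx .
\]
The gradient of $f$ carries no information about the boundary, and a common remedy is to replace the constraint by a penalty. Given $\lambda>0$ and a function $d_\K$ that behaves like the squared distance to $\K$, one sets
\begin{equation}
\label{eq:surrogate}
U:=f+\frac{d_\K}{2\lambda^2},\qquad \nu^\lambda(dx)\propto e^{-U(x)}dx .
\end{equation}
The surrogate $\nu^\lambda$ can then be sampled by discretizing the kinetic Langevin dynamics with friction $\gamma>0$,
\begin{equation}
\label{eq:kld}
dx_t=v_t\,dt,\qquad dv_t=-\nabla U(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t ,
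\end{equation}
which preserves $\pi^\lambda:=\nu^\lambda\otimes\mathcal N(0,I_p)$.

Chada and Yu \cite{CY} discretize \eqref{eq:kld} by splitting. Their main theorem bounds the Wasserstein distance between the law of the $n$-th iterate and $\nu$. It comes in four versions \cite[Theorems 3.1--3.4]{CY}, for two splittings with full or stochastic gradients. The purpose of this paper is to prove all four by a single short argument.

\subsection{The Splitting Schemes}

The schemes, due to Leimkuhler and Matthews \cite{LM}, are built from a drift, a kick and a partial velocity refreshment:
\begin{gather*}
\mathcal A_t(x,v)=(x+tv,v),\qquad \mathcal B_t(x,v)=(x,v-t\nabla U(x)),\\
\mathcal O_t(x,v)=\big(x,e^{-\gamma t}v+\sqrt{1-e^{-2\gamma t}}\,\xi\big),\qquad \xi\sim\mathcal N(0,I_p).
\end{gather*}
With step size $h$, the composition $\mathcal B_{h/2}\mathcal A_{h/2}\mathcal O_h\mathcal A_{h/2}\mathcal B_{h/2}$ for the potential \eqref{eq:surrogate} is called CBAOAB in \cite{CY}, and $\mathcal A_{h/2}\mathcal B_{h/2}\mathcal O_h\mathcal B_{h/2}\mathcal A_{h/2}$ is called CABOBA.

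The proof in \cite{CY} works in phase space, with a shifted weighted norm. It conjugates each scheme to a chain whose contraction follows from matrix inequalities of Leimkuhler, Paulin and Whalley \cite{LPW}. It then constructs the invariant measure of each scheme and bounds its bias through a separate local error computation. Stochastic gradients require, in addition, a Lyapunov moment bound and a comparison of transition kernels.

We track positions only. Put $q=e^{-\gamma h/2}$. We show that the position error $e_k$, measured against a stationary process, satisfies
\[
e_{k+1}-2qe_k+q^2e_{k-1}=(1-q)^2w_k ,
\]
where $w_k$ is, up to a small term, the difference of two gradient descent steps. This equation says that $e$ is obtained from $w$ by taking an exponential moving average twice. Gradient descent contracts and averaging does not expand, and the bound follows by induction. The step-size condition ensures that the gradient descent step is at most the reciprocal of the smoothness constant.

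\subsection{Other Related Works}

Penalized Langevin algorithms are studied in \cite{BDMP,GHZ,YZY}. The bound $\W_1(\nu,\nu^\lambda)=\mathcal O(\lambda)$ goes back to \cite{BDMP}. The bound $\W_2(\nu,\nu^\lambda)=\mathcal O(\lambda^{1/2+1/p})$ for $p>2$, which \cite{CY} quotes, is proved in \cite{YZY} by radial transport. Our estimate of this error also works along rays, but applies to test functions.

Synchronous couplings of splitting schemes in quadratic norms are analyzed in \cite{Mon,GLMM,LPW}. The closest of these to our setting is \cite{LPW}, on which the later upper bounds in \cite{BR,CCNW} also build. Several of our ingredients come from earlier work. The stationary comparison process is the HOH process of \cite[Section 8]{LPW}, also used in \cite{CY}. Bou-Rabee \cite{BR} showed that eliminating the velocity turns the standard Strang splittings into noisy versions of Polyak's heavy-ball method \cite{Pol}, and used this to prove lower bounds on mixing times; see also \cite{Sha}. Our auxiliary variable $z_k$ is a discrete form of the coordinate $x+2v/\gamma$ of \cite{ZCLBE}, and related coordinates appear in \cite{DR}. Moving-average forms of momentum are familiar in optimization \cite[Section 7]{GG}. Coupling directly to a stationary process, with gradient noise as one more perturbation, follows the overdamped analysis of \cite{DK}.

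What we add is the observation that the HOH process obeys the heavy-ball recursion too, with exactly the noise of the scheme, together with a stability proof for this recursion that uses only the triangle inequality.

\subsection{Contributions}

\begin{itemize}
\item We prove one bound that covers CBAOAB, CABOBA and their stochastic gradient versions (Theorem~\ref{thm:main}). The proof uses no earlier result on Langevin algorithms.
\item We prove $\W_2(\nu,\nu^\lambda)=\mathcal O(\lambda)$ from two general functional inequalities (Proposition~\ref{prop:penalty}). This replaces the estimate that \cite{CY} quotes, and is independent of the rest of the argument.
\item We deduce the four theorems of \cite{CY} with their constants (Theorem~\ref{thm:CY}), and a better $\W_2$ complexity (Corollary~\ref{cor:complexity}). Table~\ref{tab} compares the results.
\end{itemize}
The Euler-type scheme SG-CKLMC, which serves as a baseline in \cite{CY}, is not considered here.

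\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Chada and Yu \cite{CY}} & \textbf{This work}\\
\hline
Step size & $h\sqrt M<\frac12(1-e^{-\gamma h})$ & $h\sqrt M\le 1-e^{-\gamma h/2}$\\
Gradient noise $\sigma$ & below $m/62$ at best & below $m$\\
Discretization bias & $8\mathsf B_h$ or $\frac{36}5\mathsf B_h$ & $\frac32hM\sqrt p/m$\\
$\W_2(\nu,\nu^\lambda)$ & $\mathcal O(\lambda^{1/2+1/p})$ & $\mathcal O(\lambda)$\\
$\W_2$ cost, full gradients & $\widetilde{\mathcal O}(\varepsilon^{-(7p+2)/(p+2)})$ & $\widetilde{\mathcal O}(\varepsilon^{-4})$\\
$\W_2$ cost, stochastic gradients & $\widetilde{\mathcal O}(\varepsilon^{-(9p+6)/(p+2)})$ & $\widetilde{\mathcal O}(\varepsilon^{-6})$\\
\hline
\end{tabular}
\caption{Comparison for fixed $p>2$. Here $m$ and $M$ are the convexity and smoothness constants of $U$, and $\mathsf B_h$ is defined in \eqref{eq:CYconst}. The step-size condition of \cite{CY} implies ours, and under it our bias is at most $\frac34\mathsf B_h$.}
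\label{tab}
\end{table}

\subsection{Outline}

Section~\ref{sec:back} gives the assumptions, the algorithms and the penalization bound. Section~\ref{sec:main} states the main results, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{app}.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\|Z\|_{\Ltwo}:=(\E\|Z\|^2)^{1/2}$ for a random vector $Z$. For $j\in\{1,2\}$, $\W_j(\mu,\mu')$ is the infimum of $(\E\|Z-Z'\|^j)^{1/j}$ over couplings $Z\sim\mu$, $Z'\sim\mu'$, so that $\W_1\le\W_2$. A function is $M$-smooth if its gradient is $M$-Lipschitz. We write $\operatorname{osc}_\K f:=\sup_\K f-\inf_\K f$, and $\widetilde{\mathcal O}$ hides logarithmic factors. Throughout,
\[
q:=e^{-\gamma h/2},\qquad \eta:=q^2=e^{-\gamma h},\qquad \alpha:=\frac{h^2}2(1+\eta).
\]

\section{Background Material \& Algorithms}
\label{sec:back}

We use the following parts of the setting of \cite[Section 2]{CY}.

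\begin{assumption}
\label{asm:K}
The set $\K$ is convex and compact. It contains the ball of radius $r>0$ about the origin and lies in the ball of radius $R$ about the origin.
\end{assumption}

\begin{assumption}
\label{asm:f}
The function $f$ is convex and is minimized at the origin. The penalty $d_\K$ vanishes on $\K$, and $d_\K(x)\ge c_1\operatorname{dist}(x,\K)^2$ for some $c_1>0$ and all $x$.
\end{assumption}

\begin{assumption}
\label{asm:U}
The potential $U$ is $m$-strongly convex and $M$-smooth, with $0<m\le M$.
\end{assumption}

In \cite{CY} the lower bound on $d_\K$ is written with the distance from $x$ to a projection of $x$ onto $\K$, which is at least $\operatorname{dist}(x,\K)$. Assumption~\ref{asm:U} is the standing property of the surrogate there, and defines the constant $M=M^\lambda$ in their theorems. If $f$ is $m$-strongly convex and $L$-smooth and $d_\K=\operatorname{dist}(\cdot,\K)^2$, it holds with $M=L+\lambda^{-2}$. Since $f$ and $d_\K$ are both minimized at the origin, $\nabla U(0)=0$.

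\subsection{Constrained Splitting Schemes}

Both schemes produce iterates $(\vartheta_k,v_k)$, starting from $\vartheta_0=0$ and $v_0\sim\mathcal N(0,I_p)$. Let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,(1-\eta^2)I_p)$ vectors, independent of $v_0$. We write $y_k$ for the point at which the gradient $G_k=\nabla U(y_k)$ is evaluated, and we attach a time $t_k$ to this point.

\paragraph{CBAOAB.} Here $y_k:=\vartheta_k$ and $t_k:=kh$. With $\hat v_k:=v_k-\frac h2G_k$, step $k\ge1$ reads
\begin{equation}
\label{eq:baoab}
\vartheta_k=\vartheta_{k-1}+\tfrac h2\big((1+\eta)\hat v_{k-1}+\zeta_k\big),\qquad
v_k=\eta\hat v_{k-1}+\zeta_k-\tfrac h2G_k .
\end{equation}

\paragraph{CABOBA.} Here $t_k:=(k-\frac12)h$, and we put $y_0:=-\frac h2v_0$. Step $k\ge1$ reads
\begin{equation}
\label{eq:aboba}
y_k=\vartheta_{k-1}+\tfrac h2v_{k-1},\qquad
v_k=\eta v_{k-1}+\zeta_k-\tfrac h2(1+\eta)G_k,\qquad
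\vartheta_k=y_k+\tfrac h2v_k .
\end{equation}

\subsection{Extension to Stochastic Gradients}

SG-CBAOAB and SG-CABOBA are given by the same formulas, with
\[
G_k=\mathcal G(y_k,\omega_k)+\frac{\nabla d_\K(y_k)}{2\lambda^2}.
\]
Here $\mathcal G$ estimates $\nabla f$, and the $\omega_k$ are i.i.d.\ and independent of $v_0$ and $(\zeta_j)$.

\begin{assumption}
\label{asm:sg}
For some $\sigma\ge0$ and all $x$, $\ \E\|\mathcal G(x,\omega)-\nabla f(x)\|^2\le\sigma^2\|x\|^2$.
\end{assumption}

In the notation of \cite{CY}, $\sigma=\sigma_1L$. We do not need the estimator to be unbiased. Conditioning on $y_k$ gives
\begin{equation}
\label{eq:sg}
\|G_k-\nabla U(y_k)\|_{\Ltwo}\le\sigma\|y_k\|_{\Ltwo}.
\end{equation}
In particular $\|G_k\|_{\Ltwo}\le(M+\sigma)\|y_k\|_{\Ltwo}$, so all iterates are square integrable, and $G_0=0$ almost surely in \eqref{eq:baoab}. Full gradients are the case $\sigma=0$. From now on the name of each scheme covers both of its versions.

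\subsection{Convergence in Wasserstein Distance}

Let $\nu_n$ be the law of $\vartheta_n$. We split the error as
\begin{equation}
\label{eq:split}
\W_1(\nu_n,\nu)\le\W_2(\nu_n,\nu)\le\W_2(\nu_n,\nu^\lambda)+\W_2(\nu^\lambda,\nu).
\end{equation}
The last term does not depend on the algorithm.

\begin{proposition}
\label{prop:penalty}
Under Assumptions~\ref{asm:K}--\ref{asm:U}, if $\lambda\le\sqrt{c_1}\,r/p$, then
\[
\W_2(\nu^\lambda,\nu)\le\frac{14\,pR}{\sqrt{c_1}\,r}\,\lambda .
\]
\end{proposition}

\section{Main Results}
\label{sec:main}

Section~\ref{sec:prelim} states the two ingredients of the proof, Section~\ref{sec:conv} the convergence bound, and Section~\ref{sec:CY} the theorems of \cite{CY} that follow from it.

\subsection{Preliminaries: a common recursion and its stability}
\label{sec:prelim}

We define a right-continuous process $(X_t,V_t)_{t\ge-h/2}$ driven by the noise of the scheme. Let $V_0=v_0$, and let $X_0\sim\nu^\lambda$ be independent of everything else. The process follows the Hamiltonian flow, except at the times $s_j:=(j-\frac12)h$, $j\ge1$, when its velocity is refreshed:
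\begin{equation}
\label{eq:hoh}
\dot X_t=V_t,\qquad \dot V_t=-\nabla U(X_t),\qquad V_{s_j}=\eta V_{s_j-}+\zeta_j .
\end{equation}
For $t<0$ the flow is run backwards. The pair $(X_t,V_t)$ has law $\pi^\lambda$ at every time (Lemma~\ref{lem:basic}).

\begin{proposition}
\label{prop:recursion}
Under Assumptions~\ref{asm:K}--\ref{asm:sg}, for either scheme, the error $e_k:=y_k-X_{t_k}$ satisfies
\begin{equation}
\label{eq:recursion}
e_{k+1}-(1+\eta)e_k+\eta e_{k-1}=-\alpha\,(G_k-\bar G_k),\qquad k\ge1,
\end{equation}
for random vectors $\bar G_k$ with $\|\bar G_k-\nabla U(X_{t_k})\|_{\Ltwo}\le hM\sqrt p$.
\end{proposition}

The second ingredient concerns arbitrary sequences in a normed space.

\begin{proposition}
\label{prop:stability}
Let $q\in(0,1)$, $\beta\in(0,1]$ and $D,\Delta\ge0$. Suppose that sequences $(e_k)_{k\ge0}$ and $(w_k)_{k\ge1}$ in a normed space satisfy
\begin{equation}
\label{eq:double}
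e_{k+1}-2qe_k+q^2e_{k-1}=(1-q)^2w_k,\qquad \|w_k\|\le(1-\beta)\|e_k\|+\beta\Delta,\qquad k\ge1 .
\end{equation}
Put $z_k:=(e_{k+1}-qe_k)/(1-q)$. If $\|e_0\|$ and $\|z_0\|$ are at most $D+\Delta$, then for all $k\ge0$,
\[
\|e_k\|\le\tfrac32D\rho^k+\Delta,\qquad\text{where }\rho:=1-\tfrac13(1-q)\beta .
\]
\end{proposition}

\subsection{Convergence Analysis of the Four Schemes}
\label{sec:conv}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asm:K}--\ref{asm:sg} hold with $\sigma<m$, and suppose that
\begin{equation}
\label{eq:step}
h\sqrt M\le1-e^{-\gamma h/2}.
\end{equation}
Then for CBAOAB and CABOBA, with full or stochastic gradients, and for all $n\ge0$,
\[
\W_2(\nu_n,\nu^\lambda)\le\frac32\Big(\rho^n\sqrt{\frac pm}+\Delta\Big),\qquad
\rho:=1-\frac{\alpha(m-\sigma)}{3(1-q)},\qquad
\Delta:=\frac{hM\sqrt p+\sigma\sqrt{p/m}}{m-\sigma}.
\]
\end{theorem}

\begin{corollary}
\label{cor:complexity}
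Fix $p$, $f$, $\K$ and $d_\K$, and suppose that $M=\Theta(\lambda^{-2})$. For small $\varepsilon>0$ choose $\gamma=4\sqrt M$, $\lambda=\Theta(\varepsilon)$ and $h=\Theta(\varepsilon^3)$.
\begin{itemize}
\item[(a)] With full gradients, $\W_2(\nu_n,\nu)=\mathcal O(\varepsilon)$ after $n=\widetilde{\mathcal O}(\varepsilon^{-4})$ steps.
\item[(b)] If batches of size $b$ give $\sigma^2=\mathcal O(1/b)$, the same holds with $b=\Theta(\varepsilon^{-2})$, at a total cost of $nb=\widetilde{\mathcal O}(\varepsilon^{-6})$ evaluations.
\end{itemize}
\end{corollary}

\subsection{The Bounds of Chada and Yu}
\label{sec:CY}

To state \cite[Theorems 3.1--3.4]{CY} together, put
\begin{equation}
\label{eq:CYconst}
c(h):=\frac{h^2m}{4(1-\eta)},\qquad
\mathsf B_h:=\frac{(1-\eta)\sqrt{Mp}}m,\qquad
H:=\frac{1-\eta}{h\sqrt M}.
\end{equation}
Their step-size condition is $H>2$. Their approximation constants are
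\[
C(p,j):=C_0\Lambda^{1/p+1/j},\qquad
\Lambda:=\frac{p\,e^{4\operatorname{osc}_\K f}}{\sqrt{c_1}}\Big(\frac{\max(R,1)}{\min(r,1)}\Big)^{2p+1},
\]
with $C_0$ an unspecified universal constant. Their numerical constants are
\[
(A_1,\dots,A_6):=\begin{cases}
(\frac52,\ 8,\ 16,\ \frac{11}2,\ 28,\ 38)&\text{for CBAOAB},\\[2pt]
(\frac32,\ \frac{36}5,\ 12,\ \frac92,\ 27,\ 31)&\text{for CABOBA}.
\end{cases}
\]

\begin{theorem}
\label{thm:CY}
Let Assumptions~\ref{asm:K}--\ref{asm:sg} hold, with $p>2$, $\lambda\le\sqrt{c_1}\,r/p$, $H>2$ and $\sigma\le m/(A_6H)$. Define
\[
E_n:=(1-c(h))^{n/2}\Big(A_1\sqrt{\frac pm}+A_2\mathsf B_h\Big)+A_2\mathsf B_h
+\frac{A_3H\sigma}m\Big(A_4\sqrt{\frac pm}+A_5\mathsf B_h\Big).
\]
Then for all $n\ge0$ we have $\W_2(\nu_n,\nu^\lambda)\le E_n$ and, with $C_0=14$,
\[
\W_2(\nu_n,\nu)\le E_n+C(p,2)\lambda^{\frac12+\frac1p},\qquad
\W_1(\nu_n,\nu)\le E_n+C(p,1)\lambda ,
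\]
the last bound under the normalization $\Lambda\ge1$. Moreover $(1-c(h))^{n/2}\le e^{-mhn/(8\gamma)}$.
\end{theorem}

The condition on $\lambda$ in \cite{CY} includes $\lambda<\sqrt{c_1}\,r/(p+2)$, and so implies ours.

\begin{remark}
The normalization $\Lambda\ge1$ is automatic for the Bregman and gauge penalties treated in \cite{CY}, where $c_1=1$ or $c_1=R^{-2}$. Some normalization is implicit in the formula for $C(p,1)$. Indeed, replacing $(d_\K,c_1,\lambda)$ by $(td_\K,tc_1,\sqrt t\lambda)$ changes neither $U$ nor the other hypotheses, but multiplies $C(p,1)\lambda$ by $t^{-1/(2p)}$. If the $\W_1$ bound held for every $t$, then taking $\sigma=0$ and letting $t\to\infty$, $n\to\infty$ and $h\to0$ in turn would give $\nu^\lambda=\nu$. Theorem~\ref{thm:main} and Proposition~\ref{prop:penalty} are invariant under this scaling and need no normalization.
\end{remark}

\section{Conclusion}
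\label{sec:conc}

The Wasserstein bounds for the constrained BAOAB and ABOBA schemes follow from one exact recursion and one induction. The two schemes are compared with the same stationary process, read at integer times for one and at half-integer times for the other. Stochastic gradients add one term to a triangle inequality. Two questions are not settled by this argument.
\begin{itemize}
\item The experiments in \cite{CY} suggest a bias of order $h^2$. In our approach this would require exploiting cancellation in the time average $\bar G_k$, which we bound crudely.
\item We do not use unbiasedness of the stochastic gradient, and as in \cite{CY} the noise term does not vanish as $h\to0$. A version of Proposition~\ref{prop:stability} that accounts for centered perturbations might reduce the batch size.
\end{itemize}

\appendix

\section{Proofs of Theorems}
\label{app}

Sections~\ref{app:aux}--\ref{app:main} prove Theorem~\ref{thm:main}. Section~\ref{app:penalty} treats the penalization error, and Section~\ref{app:CY} compares constants.

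\subsection{Auxiliary results}
\label{app:aux}

The following facts are standard.

\begin{lemma}
\label{lem:basic}
Under Assumptions~\ref{asm:K}--\ref{asm:U}:
\begin{itemize}
\item[(i)] For $0\le\tau\le1/M$, the map $x\mapsto x-\tau\nabla U(x)$ is $(1-\tau m)$-Lipschitz.
\item[(ii)] For all $t,u\ge-h/2$, the process \eqref{eq:hoh} satisfies $(X_t,V_t)\sim\pi^\lambda$ and
\[
\|X_t-X_u\|_{\Ltwo}\le|t-u|\sqrt p,\qquad
\|X_t\|_{\Ltwo}\le\sqrt{p/m},\qquad
\|\nabla U(X_t)\|_{\Ltwo}\le M\sqrt{p/m}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $U$ is $C^2$, the map in (i) has a symmetric Jacobian with spectrum in $[0,1-\tau m]$, and the Hamiltonian flow preserves volume by Liouville's theorem. The Lipschitz bound and volume preservation pass to general $U$ by mollification, which keeps $m$ and $M$ and approximates $\nabla U$ uniformly, and hence the flow on bounded time intervals.

The flow also conserves $U(x)+\|v\|^2/2$, so it preserves $\pi^\lambda$. The refreshments preserve $\pi^\lambda$ as well. Thus $\|V_t\|_{\Ltwo}=\sqrt p$, which gives the first bound. Strong convexity and integration by parts give $m\,\E\|X_t\|^2\le\E\langle X_t,\nabla U(X_t)\rangle=p$. Finally $\|\nabla U(x)\|\le M\|x\|$.
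\end{proof}

\subsection{Proof of Proposition~\ref{prop:recursion}}

Put $N_k:=\frac h2(\zeta_k+\zeta_{k+1})$ for CBAOAB and $N_k:=h\zeta_k$ for CABOBA.

\paragraph{The schemes.} Equations \eqref{eq:baoab} and \eqref{eq:aboba} give, respectively,
\begin{align*}
y_{k+1}-y_k&=\tfrac h2\big((1+\eta)\hat v_k+\zeta_{k+1}\big), & \hat v_k-\eta\hat v_{k-1}&=\zeta_k-hG_k,\\
y_{k+1}-y_k&=hv_k, & v_k-\eta v_{k-1}&=\zeta_k-\tfrac h2(1+\eta)G_k,
\end{align*}
for $k\ge0$ on the left and $k\ge1$ on the right. In both cases, for $k\ge1$,
\begin{equation}
\label{eq:hb}
(y_{k+1}-y_k)-\eta(y_k-y_{k-1})=N_k-\alpha G_k .
\end{equation}

\paragraph{The stationary process.} Let $t\in[s_j,s_{j+1})$ with $j\ge1$. The only refreshment in $(t-h,t]$ occurs at $s_j$, so \eqref{eq:hoh} gives
\[
V_t-\eta V_{t-h}=\zeta_j-\int_{s_j}^t\nabla U(X_u)\,du-\eta\int_{t-h}^{s_j}\nabla U(X_u)\,du .
\]
Integrate this over $t\in[t_k,t_{k+1})$, where $k\ge1$. For CABOBA, $j=k$ on the whole interval. For CBAOAB, $j=k$ on the first half and $j=k+1$ on the second. So the noise integrates to $N_k$. In both cases $t-s_j$ runs once through $[0,h)$, so the gradients carry nonnegative deterministic weights of total mass $\int_0^h(s+\eta(h-s))\,ds=\alpha$. Therefore
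\begin{equation}
\label{eq:hbX}
(X_{t_{k+1}}-X_{t_k})-\eta(X_{t_k}-X_{t_{k-1}})=N_k-\alpha\bar G_k ,
\end{equation}
where $\bar G_k$ is a weighted average of $\nabla U(X_u)$ over $|u-t_k|\le h$. For each such $u$, Lemma~\ref{lem:basic}(ii) gives $\|\nabla U(X_u)-\nabla U(X_{t_k})\|_{\Ltwo}\le hM\sqrt p$, and the same bound holds for the average. Subtracting \eqref{eq:hbX} from \eqref{eq:hb} yields \eqref{eq:recursion}. \qed

\subsection{Proof of Proposition~\ref{prop:stability}}

The definition of $z_k$ and the recursion \eqref{eq:double} are two convex combinations:
\[
e_{k+1}=qe_k+(1-q)z_k,\qquad z_{k+1}=qz_k+(1-q)w_{k+1}.
\]
Let $\kappa:=1-\beta/3$, so that $\kappa\ge\frac23$, $\kappa^2\ge1-\beta$ and $\rho=q+(1-q)\kappa\in(0,1)$. With $D_k:=\frac32D\rho^k$, we claim that
\[
\|e_k\|\le\Delta+D_k,\qquad \|z_k\|\le\Delta+\kappa D_k .
\]
This holds for $k=0$. If it holds for $k$, then in turn
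\begin{align*}
\|e_{k+1}\|&\le\Delta+\big(q+(1-q)\kappa\big)D_k=\Delta+D_{k+1},\\
\|w_{k+1}\|&\le\Delta+(1-\beta)D_{k+1}\le\Delta+\kappa^2D_k,\\
\|z_{k+1}\|&\le\Delta+\big(q\kappa+(1-q)\kappa^2\big)D_k=\Delta+\kappa D_{k+1}.
\end{align*}
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We apply Proposition~\ref{prop:stability} in $\Ltwo$ to $e_k=y_k-X_{t_k}$, with
\[
\tau:=\frac{\alpha}{(1-q)^2},\qquad \beta:=\tau(m-\sigma),\qquad D:=\sqrt{p/m}.
\]
Since $\alpha\le h^2$, condition \eqref{eq:step} gives $\tau\le1/M$, and so $\beta\in(0,1]$. The two definitions of $\rho$ agree.

\paragraph{Step 1: The recursion.} Adding $(1-q)^2e_k$ to both sides of \eqref{eq:recursion} gives the identity in \eqref{eq:double}, with
\[
w_k=\Big[e_k-\tau\big(\nabla U(y_k)-\nabla U(X_{t_k})\big)\Big]
-\tau\big[G_k-\nabla U(y_k)\big]+\tau\big[\bar G_k-\nabla U(X_{t_k})\big].
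\]
We bound the three brackets by Lemma~\ref{lem:basic}(i), by \eqref{eq:sg} with $\|y_k\|_{\Ltwo}\le\|e_k\|_{\Ltwo}+D$, and by Proposition~\ref{prop:recursion}:
\[
\|w_k\|_{\Ltwo}\le(1-\tau m)\|e_k\|_{\Ltwo}+\tau\sigma\big(\|e_k\|_{\Ltwo}+D\big)+\tau hM\sqrt p
=(1-\beta)\|e_k\|_{\Ltwo}+\beta\Delta .
\]

\paragraph{Step 2: The initial values.} For $t\in[-h/2,h]$, let $V^0_t$ be the velocity in the absence of any force: $V^0_t=v_0$ for $t<h/2$, and $V^0_t=\eta v_0+\zeta_1$ otherwise. In both schemes $y_i=\int_0^{t_i}V^0_t\,dt$ for $i=0,1$, where for CBAOAB we use $G_0=0$. By \eqref{eq:hoh} and Lemma~\ref{lem:basic}(ii), $\|V^0_t-V_t\|_{\Ltwo}\le|t|MD$. Hence
\[
\|e_i+X_0\|_{\Ltwo}=\Big\|\int_0^{t_i}(V^0_t-V_t)\,dt\Big\|_{\Ltwo}\le\tfrac12t_i^2MD,\qquad i=0,1 .
\]
Now $(1-q)(z_0+X_0)=(e_1+X_0)-q(e_0+X_0)$ and $t_0^2+t_1^2\le h^2$. So both $\|e_0+X_0\|_{\Ltwo}$ and $\|z_0+X_0\|_{\Ltwo}$ are at most
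\[
\frac{h^2MD}{2(1-q)}\le\frac h2\sqrt{\frac{Mp}m}\le\Delta ,
\]
by \eqref{eq:step} and $M\ge m$. Since $\|X_0\|_{\Ltwo}\le D$, Proposition~\ref{prop:stability} applies and gives $\|e_k\|_{\Ltwo}\le\frac32D\rho^k+\Delta$.

\paragraph{Step 3: The output.} As $X_{nh}\sim\nu^\lambda$, we have $\W_2(\nu_n,\nu^\lambda)\le\|\vartheta_n-X_{nh}\|_{\Ltwo}$. For CBAOAB, $\vartheta_n-X_{nh}=e_n$. For CABOBA, $\vartheta_n=\frac12(y_n+y_{n+1})$, and the times $t_n,t_{n+1}$ are at distance $h/2$ from $nh$. Therefore
\[
\|\vartheta_n-X_{nh}\|_{\Ltwo}\le\tfrac12\big(\|e_n\|_{\Ltwo}+\|e_{n+1}\|_{\Ltwo}\big)+\tfrac h2\sqrt p\le\tfrac32\big(D\rho^n+\Delta\big),
\]
because $h\sqrt p\le\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:penalty}}
\label{app:penalty}

We use two general inequalities.
\begin{itemize}
\item Peyre's inequality \cite[Theorem 1]{Pey}: for probability measures $\mu,\mu'$ on $\R^p$,
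\[
\W_2(\mu,\mu')\le2\sup\Big\{\Big|\int\phi\,d(\mu-\mu')\Big|:\ \phi\in C^1,\ \int\|\nabla\phi\|^2d\mu\le1\Big\}.
\]
\item The weighted Payne--Weinberger inequality \cite[Theorem 1.1]{FNT}: if $\mu$ has a log-concave density on a bounded convex set of diameter $d$, and $\phi$ is Lipschitz there with $\int\phi\,d\mu=0$, then $\int\phi^2d\mu\le(d/\pi)^2\int\|\nabla\phi\|^2d\mu$.
\end{itemize}

Put $a:=\lambda/(\sqrt{c_1}\,r)\le1/p$ and $\delta:=\sqrt{2\pi e}\,a$. Write $x=t\theta$ with $t>0$ and $\theta\in\partial\K$. In these polar coordinates, Lebesgue measure is the product of $t^{p-1}dt$ and a finite measure on $\partial\K$.

Fix $\theta$ and let $g(t):=t^{p-1}e^{-U(t\theta)}$, which is log-concave. By Assumption~\ref{asm:f}, $f(t\theta)$ is nondecreasing in $t$. A supporting hyperplane of $\K$ at $\theta$ is at distance at least $r$ from the origin, so $\operatorname{dist}((1+s)\theta,\K)\ge sr$ for $s\ge0$. Hence, for $t\ge1$,
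\[
\frac{g(t+s)}{g(t)}\le\frac{g(1+s)}{g(1)}\le e^{s/a-s^2/(2a^2)},
\qquad\text{and so}\qquad \int_t^\infty g\le\delta\,g(t).
\]
Let $\psi\in C^1([0,\infty))$. From $|\psi(t)|\le|\psi(1)|+\int_1^t|\psi'|$ and Tonelli's theorem,
\[
\int_1^\infty|\psi|g\le\delta\Big(|\psi(1)|g(1)+\int_1^\infty|\psi'|g\Big)
\le\delta\Big(p\int_0^1|\psi|g+\int_0^\infty|\psi'|g\Big).
\]
The second inequality uses $\psi(1)=\int_0^1(t^p\psi)'\,dt$ and $t^{p-1}g(1)\le g(t)$ for $t\le1$. Take $\psi(t)=\phi(t\theta)$ with $\phi\in C^1(\R^p)$, so that $|\psi'(t)|\le R\|\nabla\phi(t\theta)\|$, and integrate over $\theta$:
\begin{equation}
\label{eq:trace}
\int_{\K^c}|\phi|\,d\nu^\lambda\le\delta\Big(p\int_\K|\phi|\,d\nu^\lambda+R\int\|\nabla\phi\|\,d\nu^\lambda\Big).
\end{equation}

Now suppose that $\int\|\nabla\phi\|^2d\nu^\lambda\le1$, and subtract a constant so that $\int\phi\,d\nu=0$. The restriction of $\nu^\lambda$ to $\K$ is a multiple of $\nu$. Thus $\int_\K\phi\,d\nu^\lambda=0$, and $\int_\K\phi^2d\nu^\lambda\le(2R/\pi)^2$ by the Payne--Weinberger inequality. By \eqref{eq:trace} and Cauchy--Schwarz,
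\[
\Big|\int\phi\,d(\nu^\lambda-\nu)\Big|=\Big|\int_{\K^c}\phi\,d\nu^\lambda\Big|\le\delta R\Big(\frac{2p}\pi+1\Big).
\]
Peyre's inequality with $\mu=\nu^\lambda$ finishes the proof, since $2\sqrt{2\pi e}\,(2/\pi+1)<14$. \qed

\subsection{Proofs of Theorem~\ref{thm:CY} and Corollary~\ref{cor:complexity}}
\label{app:CY}

\begin{proof}[Proof of Theorem~\ref{thm:CY}]
Write $c=c(h)$. The condition $H>2$ gives $h\sqrt M<\frac12(1-q^2)\le1-q$, which is \eqref{eq:step}. It also gives $c\le\frac1{16}$ and $\sigma<m/62$, so $m-\sigma\ge\frac9{10}m$. Since $\alpha\ge h^2/2$ and $1-q\le1-\eta$,
\[
0<\rho\le1-\tfrac35c\le\sqrt{1-c}.
\]
Moreover $hM\sqrt p/m=\mathsf B_h/H\le\mathsf B_h/2$. Theorem~\ref{thm:main} therefore yields
\[
\W_2(\nu_n,\nu^\lambda)\le\frac32(1-c)^{n/2}\sqrt{\frac pm}+\mathsf B_h+\frac{2\sigma}m\sqrt{\frac pm}\le E_n .
\]
Next put $\ell:=p\lambda/(\sqrt{c_1}\,r)\le1$, so that $\W_2(\nu^\lambda,\nu)\le14R\ell$ by Proposition~\ref{prop:penalty}. We have $\max(R,1)^2\ell\le\Lambda\lambda$ and $\frac12<\frac12+\frac1p<1$. Hence $R\ell\le(\Lambda\lambda)^{1/2+1/p}$, and also $R\ell\le\Lambda\lambda\le\Lambda^{1+1/p}\lambda$ when $\Lambda\ge1$. Both bounds now follow from \eqref{eq:split}. Finally, $1-\eta\le\gamma h$ gives $c\ge mh/(4\gamma)$, which proves the last assertion.
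\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
With $\gamma=4\sqrt M$, condition \eqref{eq:step} holds whenever $h\sqrt M\le\frac12$, and here $h\sqrt M=\Theta(\varepsilon^2)$. In both cases $\sigma=\mathcal O(\varepsilon)$ and $hM=\Theta(\varepsilon)$, so $\Delta=\mathcal O(\varepsilon)$. Since $1-q\le\gamma h/2$ and $\alpha\ge h^2/2$, we have $1-\rho\ge h(m-\sigma)/(3\gamma)=\Theta(\varepsilon^4)$. Thus $\rho^n\le\varepsilon$ after $\mathcal O(\varepsilon^{-4}\log(1/\varepsilon))$ steps. Theorem~\ref{thm:main}, Proposition~\ref{prop:penalty} and \eqref{eq:split} give the result.
\end{proof}

\end{document}
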